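\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Ac}{\mathcal A}\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}\newcommand{\Ec}{\mathcal E}
\newcommand{\Pc}{\mathcal P}\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}\newcommand{\Vc}{\mathcal V}

\begin{document}

\title{Secure Gradient Coding with Groupwise Keys: The Exact Cost of Every Data Assignment When the Group Size Exceeds the Number of Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure gradient coding with uncoded groupwise keys, a user must learn the sum of $K$ gradients, and nothing else, from any $N_r$ of $N$ servers. Every $S\ge2$ servers share an independent key. You et al.\ posed this problem for $S\ge N-N_r+2$ and gave a scheme whose cost depends on the data assignment only through its minimum replication. For independent uniform gradients, unrestricted key sizes and no collusion, we determine the optimal communication cost of each individual assignment whenever $S\ge N-N_r+1$. It equals $1/(N_r-\tau)$, where $\tau$ is the value of a covering linear program that does not involve $N_r$. The converse holds for nonlinear schemes. The same characterization holds for arbitrary key groups when there is no straggler, and for arbitrary connected key groups when there is one. We also let the assignment be designed, with $N\mid K$ and each server storing a fraction $M/N<1$ of the datasets. For any number of stragglers below $M$, the non-secure optimum is then attainable if and only if $S\ge N/(N-M)$. In particular, pairwise keys attain it exactly when $M/N\le1/2$.
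\end{abstract}

\section{Introduction}

When a model is trained on many servers, each iteration ends with a user collecting the sum of the partial gradients. This step is slowed by the length of the gradients and by stragglers, the servers that answer late. Gradient coding~\cite{tandon} tolerates stragglers by storing each dataset on several servers. The same redundancy also shortens the messages~\cite{ye}. For an arbitrary data assignment, Jahani-Nezhad and Maddah-Ali~\cite{jahani} showed that the optimal cost of linear codes depends on one feature of the assignment only, the smallest number $M$ of copies of a dataset.

Wan, Sun, Ji and Caire~\cite{wan22} required in addition that the user learn nothing beyond the sum. If a trusted dealer distributes correlated keys, this costs no extra communication. Dealer keys are also used in recent work on arbitrary assignments in hierarchical networks~\cite{zhang}. Uncoded groupwise keys remove the dealer: they are independent, and each is known to one group of servers. For data that are not replicated, they were studied in secure summation~\cite{zhao} and in two-round secure aggregation~\cite{wan24,wan23}.

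You, Wan, Zhang, Huang, Qiu and Caire~\cite{you} brought these keys into gradient coding and asked for the optimal communication cost under an arbitrary, pre-fixed assignment. They took groups of size $S\ge s+2$, where $s$ is the number of stragglers. Their scheme meets the non-secure optimum if $S>M$ and is within a factor of $2$ of it otherwise. Their lower bound is the non-secure optimum itself. For $S\le M$, this leaves open what security really costs, and whether that cost depends on more of the assignment than $M$.

\subsection{Main Contributions}
Our results concern independent uniform gradients, keys of unrestricted size, and a user who colludes with no server.
\begin{itemize}
\item For $S\ge\max\{2,s+1\}$, which contains the whole range of~\cite{you}, we find the exact optimal cost of every assignment (Theorem~\ref{thm:main}). Unlike the non-secure cost, it depends on how the datasets overlap. The formula fails for some assignment whenever $2\le S\le s\le N-2$ (Proposition~\ref{prop:sharp}).
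\item For designed assignments with $N\mid K$, we find the exact trade-off between computation load and communication in the same range. For every $s<M$ and load $M/N<1$, security can be made free if and only if $S\ge N/(N-M)$ (Theorem~\ref{thm:design}). At $M=N/2$, this asks for groups of size $2$, whereas the scheme of~\cite{you} needs size $N/2+1$.
\item The characterization extends to any family of key groups if $s=0$, and to any connected family if $s=1$ (Theorem~\ref{thm:general}).
\end{itemize}

The scheme has the linear form used in~\cite{you}, with key sizes adapted to the assignment. The main work is the converse. Its first step is a chain-rule decomposition of the kind used for Shearer-type inequalities~\cite{madiman} and for variables with independent hidden causes~\cite{steudel,chaves}. That step suffices when $s=0$. The new ingredient, Lemma~\ref{lem:stragglers}, turns any dual solution of our linear program into a random straggler set that removes a further $s$ full messages.

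\textit{Paper Organization.}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Sections~\ref{sec:scheme} and~\ref{sec:converse} contain the scheme and the converse. Section~\ref{sec:conclusion} concludes, and the appendices prove the remaining statements.

\textit{Notation.}
We write $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. The family of $j$-subsets of $\Ac$ is $\binom{\Ac}{j}$. For $\Ac\subseteq[N]$, we put $\overline\Ac=[N]\setminus\Ac$ and $X_\Ac=(X_n:n\in\Ac)$. Entropies are in base $q$.

\section{System Model}\label{sec:model}

We use the model of~\cite{you}. The gradients $g_1,\dots,g_K$ of the $K$ datasets are independent and uniform on $\mathbb F_q^L$; only the converse needs this assumption. The user wants $G=\sum_kg_k$.

Let $\Ec$ be a family of subsets of $[N]$, called key groups, whose union is $[N]$. The servers in $\Vc\in\Ec$ share a key $Q_\Vc$ of any size. The keys are independent of each other and of the gradients. Unless stated otherwise, $\Ec=\binom{[N]}{S}$ with $2\le S\le N$.

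\textit{Data Assignment:}
Dataset $k$ is stored on the servers in $\Dc_k\subseteq[N]$. Put $M=\min_k|\Dc_k|$ and $s=N-N_r$. We assume $s<M<N$. Decoding is impossible if $M\le s$, and no keys are needed if $M=N$.

\textit{Encoding:}
Server $n$ sends a message $X_n$, which is any function of $(g_k:n\in\Dc_k)$ and $(Q_\Vc:n\in\Vc)$.

\textit{Decoding:}
Any $N_r$ messages must determine $G$, and all $N$ messages together must reveal nothing more:
\begin{align}
H(G\mid X_\Uc)&=0\quad\text{for all }\Uc\in\tbinom{[N]}{N_r},\label{eq:dec}\\
I(X_{[N]};g_{[K]}\mid G)&=0.\label{eq:sec}
\end{align}
A scheme has cost $R$ if its longest message has $RL$ symbols. We write $R^*$ for the infimum of the cost over all $L$ and all schemes \emph{for the given assignment}.

The two known benchmarks are as follows.

\begin{lemma}[\cite{jahani,you}]\label{lem:known}
Without~\eqref{eq:sec}, the optimal cost of linear schemes is $R_{\rm n}^*=1/(M-s)$. With~\eqref{eq:sec} and $S\ge s+2$, the cost $1/(N_r-\tau_{\rm u})$ is achievable, where
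\begin{equation}\label{eq:tauu}
\tau_{\rm u}=\frac{N-M}{1-p},\qquad p=\binom MS\Big/\binom NS .
\end{equation}
\end{lemma}

\section{Main Results}\label{sec:main}

Call a set of servers $\Bc$ \emph{blind} if its members jointly miss a dataset, that is, if $\Bc\subseteq\overline{\Dc_k}$ for some $k$. For weights $\alpha_\Vc\ge0$ on the key groups, let
\[
\alpha[\Ac]=\sum_{\Vc\in\Ec:\,\Vc\cap\Ac\ne\emptyset}\alpha_\Vc .
\]
We call $\alpha$ a \emph{cover} if $\alpha[\Bc]\ge|\Bc|$ for every blind set $\Bc$, and define
\begin{equation}\label{eq:primal}
\tau=\min\Big\{\sum_{\Vc\in\Ec}\alpha_\Vc:\ \alpha\text{ is a cover}\Big\}.
\end{equation}
We call weights $y_\Bc\ge0$ on the nonempty blind sets a \emph{packing} if
\begin{equation}\label{eq:packing}
\sum_{\Bc:\,\Bc\cap\Vc\ne\emptyset}y_\Bc\le1\quad\text{for every }\Vc\in\Ec .
\end{equation}
By linear programming duality,
\begin{equation}\label{eq:dual}
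\tau=\max\Big\{\sum_\Bc y_\Bc|\Bc|:\ y\text{ is a packing}\Big\}.
\end{equation}

\begin{theorem}[Optimal Cost of Each Assignment]\label{thm:main}
Let $S\ge\max\{2,N-N_r+1\}$. For every data assignment with $N-N_r<M<N$, we have $\tau<N_r$ and
\begin{equation}\label{eq:main}
R^*=\frac1{N_r-\tau}.
\end{equation}
A linear scheme attains this cost.
\end{theorem}

Of the $N_r$ received messages, the equivalent of $\tau$ is spent on keys, and $\tau$ does not depend on the number of stragglers. We always have $N-M\le\tau\le\tau_{\rm u}$. In the range of the theorem, security is free exactly when $\tau=N-M$, and the cost in~\cite{you} is optimal exactly when $\tau=\tau_{\rm u}$. For fixed $S$, the value $\tau$ can be computed in time polynomial in $N$ and $K$. Appendix~\ref{app:tau} proves these facts about $\tau$, along with the following closed forms.

\begin{corollary}\label{cor:forms}
Let $S\ge2$ and $t=N-M$.
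\begin{enumerate}
\item If every server shares a dataset with at most $t/2$ other servers, then $\tau=t$.
\item For the cyclic assignment, where $K=N$ and $\Dc_k=\{k,\dots,k+M-1\}$ modulo $N$, we have $\tau=N/S$ if $St\le N$, and $\tau=t$ if $(S-1)t\ge N-1$. These cases cover all but at most one value of $S$.
\item If every $\Dc_k$ has size $M$ and every $S$-set lies in the same number of them, then $\tau=\tau_{\rm u}$.
\end{enumerate}
Whenever $\tau=t$, we have $R^*=R^*_{\rm n}$ for every $s<M$, including $s\ge S$.
\end{corollary}

By part 1, pairwise keys give security at no cost for every assignment with small enough overlaps. We next let the assignment be chosen, as in~\cite{tandon,ye}.

\begin{theorem}[Optimal Assignment]\label{thm:design}
Let $N\mid K$ and $S\ge2$, and fix an integer $M$ with $s<M<N$. Let $R^*_{\rm d}$ be the minimum of $R^*$ over all assignments in which each server stores at most $MK/N$ datasets.
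\begin{enumerate}
\item If $S\ge s+1$, then
\begin{equation}\label{eq:design}
R^*_{\rm d}=\frac1{N_r-\max\{N-M,\,N/S\}} .
\end{equation}
\item Whether or not $S\ge s+1$, we have $R^*_{\rm d}\ge1/(M-s)$, with equality if and only if $S\ge N/(N-M)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:design}. Under~\eqref{eq:design}, the cost stops decreasing in $M<N$ once the load $M/N$ reaches $1-1/S$.

Our converse uses only one property of the key groups. Call $\Ec$ \emph{$s$-extendable} if the servers can be numbered so that every $s$-set $\Tc\ne[s]$ has a server $i\notin\Tc$ with $i<\max\Tc$ for which $\Tc\cup\{i\}$ lies in a key group.

\begin{theorem}[General Key Groups]\label{thm:general}
Let $\Ec$ be $s$-extendable. For every assignment with $s<M<N$, formula~\eqref{eq:main} holds if $\tau<N_r$, and no scheme exists otherwise. This applies to every $\Ec$ when $s=0$, and to every connected hypergraph $\Ec$ when $s=1$.
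\end{theorem}

Indeed, the condition is empty for $s=0$. For $s=1$, it asks that each server after the first share a key with an earlier one, and a connected hypergraph has such a numbering. The family $\binom{[N]}S$ is $s$-extendable when $S\ge s+1$. Hence Theorem~\ref{thm:main} follows from Theorem~\ref{thm:general} and the bound $\tau<N_r$ of Appendix~\ref{app:tau}.

\begin{proposition}\label{prop:sharp}
If $2\le S\le s\le N-2$, then the assignment $\Dc_k=[N]\setminus\{k\}$, $k\in[N]$, has a scheme with $1/R>\max\{0,N_r-\tau\}$.
\end{proposition}

The proof is at the end of Section~\ref{sec:scheme}. Thus $S\ge s+1$ is exactly the range in which~\eqref{eq:main} holds for all assignments, and connectivity is not enough for two stragglers.

These results also show that the condition $S\ge s+2$, presented in~\cite{you} as necessary for feasibility, is not necessary. A key that occurs in only one received message need not be canceled, because the user can discard the symbols that it masks.

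\paragraph*{Numerical evaluation}
Table~\ref{tab:cost} compares~\eqref{eq:design} with the two benchmarks. For a smaller comparison, take $K=N=N_r=5$ and $M=S=2$. The cost in~\cite{you} is $3/5$. The optimum for the cyclic assignment is $8/15$, since $\tau=25/8$ by Section~\ref{sec:example}. The assignment $\{1,2\},\{2,3\},\{1,3\},\{4,5\},\{4,5\}$ from Appendix~\ref{app:design} has the same load and replication, but its optimum is $1/2$.

\begin{table}[t]
\centering
\caption{Communication cost for $K=N=14$, $N_r=12$, $S=4$.}\label{tab:cost}
\begin{tabular}{c|ccc}
$M$ & Scheme of \cite{you} & $R^*_{\rm d}$ & $R^*_{\rm n}$\\\hline
8 & 0.1802 & 0.1667 & 0.1667\\
9 & 0.1592 & 0.1429 & 0.1429\\
10 & 0.1441 & 0.1250 & 0.1250\\
11 & 0.1329 & 0.1176 & 0.1111\\
12 & 0.1243 & 0.1176 & 0.1000\\
13 & 0.1176 & 0.1176 & 0.0909
\end{tabular}
\end{table}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}: Achievable Scheme}\label{sec:scheme}

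\subsection{Example: $(K,N,N_r,M,S)=(5,5,4,2,2)$}\label{sec:example}

Let $\Dc_k=\{k,k+1\}$ modulo $5$. The blind sets are the subsets of three consecutive servers.

Give weight $1/8$ to each adjacent pair and $1/2$ to each nonadjacent pair. Then $\alpha[\Bc]$ equals $5/4$ for one server, $19/8$ for an adjacent pair, $2$ for a nonadjacent pair, and $3$ for three consecutive servers. So $\alpha$ is a cover of total weight $25/8$.

Conversely, put $y_\Bc=1/8$ on the five consecutive triples and the five nonadjacent pairs. An adjacent pair meets $4+4$ of these sets, and a nonadjacent pair meets $5+3$. So $y$ is a packing of value $(15+10)/8$, and $\tau=25/8$.

In the resulting scheme, each server sends $8$ symbols. Adjacent servers share $1$ key symbol and nonadjacent servers share $4$, which makes $25$ in all. The three servers that miss a dataset send $24$ symbols and know $24$ key symbols, which is just enough to mask what they send. The user receives $32$ symbols, in which the keys occupy at most $25$ dimensions. This leaves $7$ dimensions for $G$, so the cost is $8/7$.

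\subsection{General Scheme}

\begin{lemma}\label{lem:scheme}
Let $\Ec$ be arbitrary, let $\alpha$ be a rational cover, and put $\kappa=\max_{|\Uc|=N_r}\alpha[\Uc]$. If $\kappa<N_r$, then some linear scheme has cost $1/(N_r-\kappa)$.
\end{lemma}

\begin{IEEEproof}
Choose a positive integer $r$ such that every $r\alpha_\Vc$ is an integer, and let $\ell=r(N_r-\kappa)$. Grouping symbols preserves sums and costs, so we may work over an extension field $\mathbb F$ that is as large as needed. Let $g_k\in\mathbb F^\ell$, let $Q_\Vc$ be uniform on $\mathbb F^{r\alpha_\Vc}$, and stack all keys in a vector $Q$. The stacked messages are
\begin{equation}\label{eq:code}
X_{[N]}=\mathbf PG+\mathbf A\Big(Q+\sum_k\mathbf F_kg_k\Big).
\end{equation}
The matrices $\mathbf P$ and $\mathbf A$ have $r$ rows per server, and a set subscript selects the rows of those servers. We choose $\mathbf A$, then $\mathbf P$, then the $\mathbf F_k$.

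\emph{The matrix $\mathbf A$.} An entry in a row of server $n$ and a column of key $\Vc$ is a free variable if $n\in\Vc$, and is zero otherwise. Fix $k$, take any set of rows of $\mathbf A_{\overline{\Dc_k}}$, and let $\Bc$ be the set of servers that own them. There are at most $r|\Bc|$ such rows. Since $\Bc$ is blind, they have free entries in $r\alpha[\Bc]\ge r|\Bc|$ columns.

By Hall's theorem, the rows of $\mathbf A_{\overline{\Dc_k}}$ can be matched to distinct columns through free entries. The minor on those columns is a nonzero polynomial. The product of these minors over $k$ is nonzero at some point if $\mathbb F$ is large. We fix such a point, so that every $\mathbf A_{\overline{\Dc_k}}$ has full row rank.

\emph{The matrix $\mathbf P$.} For $|\Uc|=N_r$, the matrix $\mathbf A_\Uc$ has $rN_r$ rows and at most $r\kappa=rN_r-\ell$ nonzero columns. Hence
\begin{equation}\label{eq:rank}
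\operatorname{rank}[\mathbf P_\Uc,\mathbf A_\Uc]=\ell+\operatorname{rank}\mathbf A_\Uc
\end{equation}
for some $\mathbf P_\Uc$. A minor that witnesses~\eqref{eq:rank} is a nonzero polynomial of degree at most $\ell$ in the entries of $\mathbf P$. For large $\mathbb F$, one choice of $\mathbf P$ therefore satisfies~\eqref{eq:rank} for all $\Uc$.

\emph{Encodability.} By full row rank, we can choose $\mathbf F_k$ with $\mathbf A_{\overline{\Dc_k}}\mathbf F_k=-\mathbf P_{\overline{\Dc_k}}$. Then $g_k$ has coefficient zero in $X_n$ for $n\notin\Dc_k$. By the zero pattern of $\mathbf A$, so does $Q_\Vc$ for $n\notin\Vc$.

\emph{Decodability.} By~\eqref{eq:rank}, the columns of $\mathbf P_\Uc$ are independent modulo the column space of $\mathbf A_\Uc$. So $X_\Uc$ determines $G$.

\emph{Security.} The vector $Q'=Q+\sum_k\mathbf F_kg_k$ is uniform and independent of $g_{[K]}$. The messages are a function of $(G,Q')$, which gives~\eqref{eq:sec}.

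The cost is $r/\ell=1/(N_r-\kappa)$.
\end{IEEEproof}

The program~\eqref{eq:primal} has a rational optimal solution, for which $\kappa\le\tau$. Hence, for every $\Ec$ and $s$,
\begin{equation}\label{eq:upper}
R^*\le\frac1{N_r-\tau}\quad\text{whenever }\tau<N_r .
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sharp}]
The nonempty blind sets are the singletons. The cover $\alpha_\Vc=1/\binom{N-1}{S-1}$ and the packing $y_{\{n\}}=1/S$ both have value $N/S$, so this cover is optimal. Every set of $s\ge S$ stragglers contains a key group, so $\kappa<\tau$. Also $\alpha[\{n\}]=1$ for all $n$, any two servers share a key, and $N_r\ge2$; so $\kappa<N_r$. Now apply Lemma~\ref{lem:scheme}.
\end{IEEEproof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}: Converse}\label{sec:converse}

Fix any scheme of cost $R$. For $\Ac\subseteq[N]$, define
\begin{equation}
\Psi(\Ac)=RL|\Ac|-I(X_\Ac;g_{[K]}).
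\end{equation}
This is the part of the transmission budget of $\Ac$ that carries no information about the gradients.

If $\Bc\subseteq\overline{\Dc_k}$, then $X_\Bc$ is a function of the keys and of $(g_j:j\ne k)$. These are jointly independent of $G$. Together with~\eqref{eq:sec}, this gives
\[
I(X_\Bc;g_{[K]})=I(X_\Bc;G)+I(X_\Bc;g_{[K]}\mid G)=0.
\]
If $|\Uc|=N_r$, then $I(X_\Uc;g_{[K]})\ge H(G)=L$ by~\eqref{eq:dec}. Therefore
\begin{align}
\Psi(\Bc)&=RL|\Bc| &&\text{if $\Bc$ is blind},\label{eq:psiB}\\
\Psi(\Uc)&\le RLN_r-L &&\text{if }|\Uc|=N_r.\label{eq:psiU}
\end{align}
We will show that $\Psi(\Uc)\ge RL\tau$ for some $\Uc$ of size $N_r$.

\subsection{Decomposition into Local Functions}

Call a function $\phi:2^{[N]}\to\mathbb R_{\ge0}$ \emph{local} if it is nondecreasing under inclusion and there is a key group $\Vc$ such that $\phi(\Ac)=0$ whenever $\Ac\cap\Vc=\emptyset$.

\begin{lemma}\label{lem:local}
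The function $\Psi$ is a sum of local functions.
\end{lemma}

\begin{IEEEproof}
Order the key groups, and let $Q_{<\Vc}$ denote the keys that precede $Q_\Vc$. Define
\begin{align*}
\delta_n(\Ac)&=\mathbf 1\{n\in\Ac\}\big(RL-H(X_n\mid X_{\Ac\cap[n-1]})\big),\\
\phi_\Vc(\Ac)&=I(X_\Ac;Q_\Vc\mid g_{[K]},Q_{<\Vc}).
\end{align*}
The messages are determined by the gradients and the keys, so the chain rule gives
\begin{align}
\sum_n\delta_n(\Ac)&=RL|\Ac|-H(X_\Ac),\label{eq:delta}\\
\sum_\Vc\phi_\Vc(\Ac)&=H(X_\Ac\mid g_{[K]}).\label{eq:phi}
\end{align}
The right-hand sides add up to $\Psi(\Ac)$.

Each $\delta_n$ is nonnegative because $H(X_n)\le RL$. It is nondecreasing because conditioning reduces entropy. It vanishes when $\Ac$ misses a fixed key group that contains $n$.

Each $\phi_\Vc$ is nonnegative and nondecreasing. If $\Ac\cap\Vc=\emptyset$, then $(X_\Ac,g_{[K]},Q_{<\Vc})$ is a function of the gradients and of the keys other than $Q_\Vc$. It is thus independent of $Q_\Vc$, and $\phi_\Vc(\Ac)=0$.
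\end{IEEEproof}

In particular, $\Psi$ is nondecreasing. Placing a blind set of size $N-M$ inside a set of size $N_r$ and comparing~\eqref{eq:psiB} with~\eqref{eq:psiU}, we recover the cut-set bound for all schemes and all $\Ec$:
\begin{equation}\label{eq:cutset}
R\ge\frac1{M-s}.
\end{equation}

\subsection{Choice of the Stragglers}

For a packing $y$ and a local $\phi$, condition~\eqref{eq:packing} gives $\sum_\Bc y_\Bc\phi(\Bc)\le\phi([N])$ at once. The next lemma removes $s$ servers from the right-hand side at no loss, by one rule that works for all $\phi$.

\begin{lemma}\label{lem:stragglers}
Let $\Ec$ be $s$-extendable and let $y$ be a packing. There is a probability distribution $\lambda$ on $\binom{[N]}s$ such that every local function $\phi$ satisfies
\begin{equation}\label{eq:key}
\sum_\Bc y_\Bc\,\phi(\Bc)\le\sum_\Tc\lambda_\Tc\,\phi(\overline\Tc).
\end{equation}
\end{lemma}

\begin{IEEEproof}
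The case $s=0$ was just noted, so let $s\ge1$. Number the servers as in the definition of extendability. Applied to $\{2,\dots,s+1\}$, that definition shows that $[s]$ lies in a key group. For a family $\mathfrak B$ of blind sets, write $y(\mathfrak B)=\sum_{\Bc\in\mathfrak B}y_\Bc$.

\emph{The distribution.} A blind set $\Bc$ omits at least $M>s$ servers. Let $\Tc_\Bc$ consist of the $s$ smallest servers outside $\Bc$. Define
\[
\lambda_\Tc=y(\{\Bc:\Tc_\Bc=\Tc\})\quad\text{for }\Tc\ne[s],
\]
and $\lambda_{[s]}=1-\sum_{\Tc\ne[s]}\lambda_\Tc$. We have $\Tc_\Bc\ne[s]$ only if $\Bc$ meets $[s]$. Hence $\lambda_{[s]}\ge0$ by~\eqref{eq:packing}.

\emph{Reduction.} We have $\phi=\int_0^\infty\mathbf 1\{\phi>\theta\}\,d\theta$, and each of these indicators is local. So we may assume that $\phi$ takes values in $\{0,1\}$. Put
\begin{align*}
\mathfrak F&=\{\Tc\in\tbinom{[N]}s:\phi(\overline\Tc)=0\},\\
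\mathfrak B_1&=\{\Bc:\phi(\Bc)=1\},\qquad
\mathfrak B_2=\{\Bc:\Tc_\Bc\in\mathfrak F\}.
\end{align*}
We must prove that
\begin{equation}\label{eq:goal}
y(\mathfrak B_1)\le\sum_{\Tc\notin\mathfrak F}\lambda_\Tc .
\end{equation}
Since $\phi$ is nondecreasing, every $\Bc\in\mathfrak B_1$ meets every $\Tc\in\mathfrak F$. Since $\Bc$ never meets $\Tc_\Bc$, the families $\mathfrak B_1$ and $\mathfrak B_2$ are disjoint.

\emph{Case 1: $\mathfrak F=\emptyset$.} The right-hand side of~\eqref{eq:goal} is $1$. By locality, all members of $\mathfrak B_1$ meet one key group. So $y(\mathfrak B_1)\le1$.

\emph{Case 2: $[s]\in\mathfrak F$.} By the definition of $\lambda$, the right-hand side is the total weight of the blind sets outside $\mathfrak B_2$. These include all of $\mathfrak B_1$.

\emph{Case 3: $\mathfrak F\ne\emptyset$ and $[s]\notin\mathfrak F$.} The right-hand side is $1-y(\mathfrak B_2)$. Choose $\Tc^*\in\mathfrak F$ with $\max\Tc^*$ as small as possible. By extendability, some key group $\Vc^*$ contains $\Tc^*\cup\{i\}$, where $i\notin\Tc^*$ and $i<\max\Tc^*$.

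Every member of $\mathfrak B_1$ meets $\Tc^*$, and hence $\Vc^*$. Suppose that some $\Bc\in\mathfrak B_2$ misses $\Vc^*$. Then $\overline\Bc$ contains $s$ servers smaller than $\max\Tc^*$, namely $i$ and the other $s-1$ members of $\Tc^*$. So $\max\Tc_\Bc<\max\Tc^*$. As $\Tc_\Bc\in\mathfrak F$, this contradicts the choice of $\Tc^*$.

Thus all members of the two disjoint families meet $\Vc^*$, and~\eqref{eq:packing} gives $y(\mathfrak B_1)+y(\mathfrak B_2)\le1$. This is~\eqref{eq:goal}.
\end{IEEEproof}

\subsection{Completion of the Proof}

Let $y$ attain the maximum in~\eqref{eq:dual}. The distribution $\lambda$ does not depend on $\phi$, so we can add~\eqref{eq:key} over the local functions of Lemma~\ref{lem:local}. With~\eqref{eq:psiB} and~\eqref{eq:psiU}, this gives
\begin{equation}\label{eq:final}
RL\tau=\sum_\Bc y_\Bc\Psi(\Bc)\le\sum_\Tc\lambda_\Tc\Psi(\overline\Tc)\le RLN_r-L .
\end{equation}
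Hence $R(N_r-\tau)\ge1$. Together with~\eqref{eq:upper}, this proves Theorem~\ref{thm:general}, and with it Theorem~\ref{thm:main}. \hfill$\square$

The bound survives two relaxations. Private randomness at server $n$ acts as one more key, whose term in~\eqref{eq:phi} vanishes unless $n\in\Ac$. If the left-hand sides of~\eqref{eq:dec} and~\eqref{eq:sec} are only $o(L)$, then~\eqref{eq:final} changes by $o(L)$.

\section{Conclusion}\label{sec:conclusion}

When the key groups are larger than the number of stragglers, one linear program gives the optimal cost of secure gradient coding for every data assignment. For designed assignments with $N\mid K$, the group size at which security becomes free is $\lceil N/(N-M)\rceil$, for any number of stragglers below $M$. We have not determined the cost of a general assignment when $S\le s$, where~\eqref{eq:main} can fail. We have also not treated colluding servers or limits on the key sizes.

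\begin{thebibliography}{99}
\bibitem{tandon} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017, pp. 3368--3376.
\bibitem{ye} M. Ye and E. Abbe, ``Communication-computation efficient gradient coding,'' in \emph{Proc. ICML}, 2018, pp. 5610--5619.
\bibitem{jahani} T. Jahani-Nezhad and M. A. Maddah-Ali, ``Optimal communication-computation trade-off in heterogeneous gradient coding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 2, no. 3, pp. 1002--1011, 2021.
\bibitem{wan22} K. Wan, H. Sun, M. Ji, and G. Caire, ``On secure distributed linearly separable computation,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 40, no. 3, pp. 912--926, 2022.
\bibitem{zhang} Z. Zhang, C. Sun, K. Wan, and X. Zhang, ``Hierarchical secure distributed linearly separable computation with arbitrary heterogeneous data assignment,'' arXiv:2609.33092, 2026.
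\bibitem{zhao} Y. Zhao and H. Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, no. 2, pp. 1376--1387, 2024.
\bibitem{wan24} K. Wan, X. Yao, H. Sun, M. Ji, and G. Caire, ``On the information theoretic secure aggregation with uncoded groupwise keys,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, no. 9, pp. 6596--6619, 2024.
\bibitem{wan23} K. Wan, H. Sun, M. Ji, T. Mi, and G. Caire, ``The capacity region of information theoretic secure aggregation with uncoded groupwise keys,'' arXiv:2310.09889, 2023.
\bibitem{you} X. You, K. Wan, X. Zhang, W. Huang, R. C. Qiu, and G. Caire, ``On secure gradient coding with uncoded groupwise keys,'' arXiv:2604.12578, 2026.
\bibitem{madiman} M. Madiman and P. Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 6, pp. 2699--2713, 2010.
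\bibitem{steudel} B. Steudel and N. Ay, ``Information-theoretic inference of common ancestors,'' arXiv:1010.5720, 2010.
\bibitem{chaves} R. Chaves, L. Luft, T. O. Maciel, D. Gross, D. Janzing, and B. Sch\"olkopf, ``Inferring latent structures via information inequalities,'' arXiv:1407.2256, 2014.
\end{thebibliography}

\appendices

\section{Properties of $\tau$ and Proof of Corollary~\ref{cor:forms}}\label{app:tau}

In both appendices, $\Ec=\binom{[N]}S$ and $t=N-M$. We allow covers to use sets of size less than $S$, since moving weight to a superset preserves a cover. Weights placed on the same set are added.

\emph{Bounds.} Some blind set has size $t$, so $\tau\ge t$. Now give each key group the weight $t/(\binom NS-\binom MS)$, which is the choice made in~\cite{you}. A set of $b$ servers meets $\binom NS-\binom{N-b}S$ groups, and this is concave in $b$. The covering inequality is tight at $b=0$ and $b=t$, so it holds in between. Hence $\tau\le\tau_{\rm u}$.

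The inequality $\tau_{\rm u}<N_r$ is equivalent to $p<(M-s)/(N-s)$. This holds if $S>M$, because then $p=0$. If $\max\{2,s+1\}\le S\le M$, then $p=\prod_{i=0}^{S-1}\frac{M-i}{N-i}$ contains the factor with $i=s$ and at least one more, and all factors are below $1$. So $\tau<N_r$ in the range of Theorem~\ref{thm:main}.

\emph{Computation.} By the max-flow min-cut theorem, $\alpha$ is a cover if and only if, for each $k$, there are numbers $x^k_{n,\Vc}\ge0$, indexed by $n\in\Vc\setminus\Dc_k$, such that
\[
\sum_{\Vc\ni n}x^k_{n,\Vc}=1\ \ (n\notin\Dc_k),\qquad\sum_nx^k_{n,\Vc}\le\alpha_\Vc .
\]
This linear program has $O(KS\binom NS)$ variables and constraints.

\emph{Part 1.} Join two servers by an edge if they share no dataset. Every degree is at least $N-1-t/2=(N+M-2)/2>0$. Give all edges the same weight $w$, with total weight $t$. Let $\Bc$ be blind, of size $b\le t$, and put $c=w(N+M-b-1)/2$. Counting degrees gives
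\[
\alpha[\Bc]\ge w\Big(b\,\frac{N+M-2}2-\binom b2\Big)=cb .
\]
On the other hand, $\overline\Bc$ contains $M$ servers with a common dataset, and these span no edge. So
\[
\alpha[\Bc]\ge t-w\Big(\binom{N-b}2-\binom M2\Big)=t-c(t-b).
\]
The first bound is at least $b$ if $c\ge1$, and the second is at least $b$ if $c\le1$. Hence $\tau=t$.

\emph{Part 2.} The blind sets are the subsets of cyclic intervals of length $t$.

Suppose that $St\le N$. Give weight $1/S$ to each of the $N$ translates of $\{0,t,\dots,(S-1)t\}$ modulo $N$. All cyclic gaps of a translate are at least $t$, so it meets a blind set at most once. Each server lies in $S$ translates. Thus $\alpha[\Bc]=|\Bc|$ for blind $\Bc$, and $\tau\le N/S$. The packing $y_{\{n\}}=1/S$ gives equality.

Suppose that $(S-1)t\ge N-1$. For $j\in[t]$, take the integers in $[N+t-1]$ that are congruent to $j$ modulo $t$, and let $\Vc_j$ be the set of their residues modulo $N$. Then $|\Vc_j|\le S$, because $N+t-1\le St$. Give each $\Vc_j$ weight $1$. A cyclic interval of length $t$ is the image of $t$ consecutive integers in $[N+t-1]$, and these are distinct modulo $t$. So a blind set $\Bc$ meets $\Vc_j$ for at least $|\Bc|$ values of $j$, and $\tau=t$.

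Any other $S$ satisfies $N/t<S<(N-1)/t+1$, and this interval contains at most one integer.

\emph{Part 3.} By double counting, each key group lies in $pK$ of the sets $\Dc_k$. It therefore meets $(1-p)K$ of their complements. Weight $1/((1-p)K)$ on each $\overline{\Dc_k}$ is then a packing of value $\tau_{\rm u}$.

The last claim of the corollary follows from~\eqref{eq:upper} and~\eqref{eq:cutset}, neither of which needs $S\ge s+1$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:design}}\label{app:design}

\subsection{Construction of the Assignment}

By~\eqref{eq:upper}, it suffices to find an assignment with $\tau\le\max\{t,N/S\}$. We take $K=N$. For larger $K$, repeat each set $\Dc_k$ exactly $K/N$ times, which leaves the blind sets unchanged. If $St\le N$, the cyclic assignment works by Corollary~\ref{cor:forms}.

Let $St>N$ and put $m=\lceil N/t\rceil$, so that $2\le m\le S$. Partition the servers into blocks $\Pc_1,\dots,\Pc_{m-1}$ of size $t$ and a block $\Pc_m$ of size $u\in[t]$. Arrange $\Pc_1$ on a cycle, and let $\mathcal W_j$, $j\in[t]$, be the interval of length $u$ that starts at its $j$th server. The complements $\overline{\Dc_k}$ are:
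\begin{itemize}
\item $\Pc_1$, taken $u$ times;
\item each of $\Pc_2,\dots,\Pc_{m-1}$, taken $t$ times;
\item $\Pc_m\cup(\Pc_1\setminus\mathcal W_j)$ for $j\in[t]$.
\end{itemize}
These are $u+(m-2)t+t=N$ sets of size $t$, and each server lies in exactly $t$ of them. So each dataset has $M$ copies and each server stores $M$ datasets.

Spread a total weight $t$ evenly over the $m$-sets that have one server in each block. If $\Bc$ lies in a block of size $t$, then $\alpha[\Bc]=|\Bc|$. Any other blind set has $x\le u$ servers in $\Pc_m$, has $z\le t-u$ servers in $\Pc_1$, and has none elsewhere. For such a set,
\[
\alpha[\Bc]=t-t\Big(1-\frac zt\Big)\Big(1-\frac xu\Big)=z+\frac{t-z}u\,x\ge z+x .
\]
Hence $\tau=t$.

\subsection{Lower Bounds}

Consider any assignment within the load limit. Some dataset has at most $M$ copies, and every server misses some dataset. We may assume that every dataset has more than $s$ copies, since otherwise no scheme exists.

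There is a blind set of size $t$, and $y_{\{n\}}=1/S$ is a packing. So $\tau\ge\max\{t,N/S\}$, and Theorem~\ref{thm:main} gives part 1.

For part 2, the bound~\eqref{eq:cutset} gives $R^*\ge1/(M-s)$, and the construction attains this if $St\ge N$. It remains to prove strict inequality for each of the finitely many assignments when $St<N$. If some dataset has fewer than $M$ copies, this follows from~\eqref{eq:cutset}. Otherwise, each dataset has exactly $M$ copies, and each server misses exactly a fraction $t/N$ of the datasets.

Fix a scheme and write $f(\Ac)=H(X_\Ac\mid g_{[K]})$. Let $\Bc=\overline{\Dc_k}$ and $n\in\Dc_k$. Both $\Psi$ and $\Psi-f=\sum_j\delta_j$ are nondecreasing, and $t+1\le N_r$. So~\eqref{eq:psiB} and~\eqref{eq:psiU} give
\begin{align*}
f(\Bc\cup\{n\})-f(\Bc)&\le\Psi(\Bc\cup\{n\})-\Psi(\Bc)\\
&\le L\big(R(M-s)-1\big).
\end{align*}
Summing over $n\in\Dc_k$ and using subadditivity of conditional entropy,
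\begin{equation}\label{eq:gap}
f([N])-f(\overline{\Dc_k})\le ML\big(R(M-s)-1\big).
\end{equation}

For uniformly random $k$, a given key group meets $\overline{\Dc_k}$ with probability at most $St/N$. By~\eqref{eq:phi} and locality, the average of $f(\overline{\Dc_k})$ is at most $(St/N)f([N])$. Every singleton is blind, so $H(X_n)=f(\{n\})$, and therefore
\[
L\le\sum_nH(X_n)\le Nf([N]).
\]
Averaging~\eqref{eq:gap} over $k$ now yields
\[
R(M-s)\ge1+\frac{1-St/N}{MN}.
\]
The right-hand side exceeds $1$ and does not depend on the scheme. Hence $R^*>1/(M-s)$. \hfill$\square$

\end{document}
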